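# Classifying Constraints by Complexity in Logic-based Entity Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lace⁺ framework, hard and soft rules merge entity references globally and data values locally, subject to denial constraints. The data complexity of its seven reasoning tasks is known for two constraint languages: with and without inequalities. We determine it for every individual set of denial constraints, taking the worst case over all rule sets, which may use additional relations. Five cases arise, according to how the constraints can alternate between satisfied and violated as merges accumulate. The case is computable. Recognizing the constraint sets that fall into the three intractable cases is NEXPTIME-complete, and $\Sigma_2^p$-complete if only global merges are allowed. We also settle the combined complexity of the seven tasks, and show that, unless P = NP, there is no P/NP-complete dichotomy once the rules are fixed too.

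## 1 Introduction

Entity resolution (ER) asks which constants of a database stand for the same thing. In the Lace framework (Bienvenu, Cima, and Gutiérrez-Basulto 2022), hard rules force merges, soft rules permit them, and denial constraints decide which outcomes are acceptable. These merges are global: they affect every occurrence of a constant. The extension Lace⁺ (Bienvenu et al. 2023) adds local merges of individual cells.

The main theorem on Lace⁺ (Bienvenu et al. 2023, Theorem 2) gives the data complexity of seven tasks, once for arbitrary denial constraints and once for those without inequalities. The bounds equal those for Lace. They describe the hardest member of each constraint language, and leave open what a given constraint set costs and whether local merges change that cost.

We answer both questions. We assign to each constraint set $\Delta$ a *rank* between 0 and 4. The rank determines the data complexity of all seven tasks, in the worst case over rule sets that may use relations beyond those of $\Delta$ (Theorem 1). The two known lists of bounds are those of ranks 4 and 2. Ranks 0 and 1 are tractable. Rank 3 matches neither list: existence of solutions is NP-complete, yet maximality can be checked in polynomial time. A parallel classification holds for global merges alone, and the two can disagree on a single functional dependency.

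Three further results complete the analysis. The rank is computable, and we find the exact cost of testing its three intractability thresholds (Theorem 2). If the rules are fixed as well, every nontrivial NP problem arises up to polynomial-time equivalence (Theorem 3). If the whole specification is part of the input, the tasks reach the third level of the polynomial hierarchy (Theorem 4).

The closest earlier results are the theorem above and its Lace predecessor, whose lower bounds already encode Horn derivations and truth assignments by merges, and cover particular sets of functional dependencies. Later work treats implementation and other optimality criteria (Xiang et al. 2024; 2025); see Bienvenu et al. (2025) for a survey. Our algorithms combine the least and greatest merge sets of Xiang et al. (2024) with the one-step extension test of Bienvenu et al. (2023). Fixing the constraints and quantifying over rules is modelled on the treatment of ontologies and queries by Lutz and Wolter (2017). Counting alternations along chains is a classical device (Markov 1958; Wagner 1987). All proofs are in the appendix.

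## 2 Preliminaries

We recall the setting of Bienvenu et al. (2023).

**Databases** Constants are *objects*, *values*, or *tuple identifiers (tids)*. A schema $\mathcal S$ declares each position $1,\dots,k$ of a relation $R/k$ to be an object position or a value position. A database $D$ is a finite set of well-typed facts $R(t,c_1,\dots,c_k)$ with distinct tids $t$, which occupy position 0. If $i$ is a value position, $\langle t,i\rangle$ is a *cell*. When we omit tids, each fact has its own fresh tid and each atom its own fresh tid variable.

An *extended database* $I$ is defined likewise, but has facts $R(\{t\},C_1,\dots,C_k)$, where the $C_i$ are finite nonempty sets of constants of the right type. Any two sets of objects must be equal or disjoint. For $0\le i\le k$, we call $\langle t,i\rangle$ a *slot* and write $I[t,i]$ for its set.

**Queries** Conjunctive queries (CQs) may contain similarity atoms $u\approx u'$, over fixed polynomial-time predicates. Constraint bodies may instead contain inequalities $z\ne z'$ between variables. Every variable occurs in a relational atom.

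Consider a map that sends each relational atom of a Boolean query to a fact of $I$ with the same relation. For a variable $z$, let $h(z)$ be the intersection of the sets to which its occurrences are sent. For a constant $c$, let $h(c)=\{c\}$. The map is a *match* if:

- every constant belongs to the sets to which it is sent, and every $h(z)$ is nonempty;
- $h(z)\cap h(z')=\emptyset$ for each atom $z\ne z'$;
- for each atom $u\approx u'$, some element of $h(u)$ is similar to some element of $h(u')$.

A tuple $\vec c$ is an *answer* to $q(\vec x)$ if $q(\vec c)$ has a match.

**Constraints** A *denial constraint* $q\to\bot$ has a nonempty Boolean body $q$, and holds in $I$ if $q$ has no match. A *functional dependency (FD)* $X\to i$ on $R$ is the constraint $R(\vec x)\wedge R(\vec y)\wedge x_i\neq y_i\to\bot$, in which $x_j$ and $y_j$ are the same variable exactly for $j\in X$. We always require $X\ne\emptyset$ and $i\notin X$.

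**Specifications** A specification $\Sigma=\langle\Gamma_O,\Gamma_V,\Delta\rangle$ consists of finite sets of

- rules for objects, $q(x,y)\to\mathsf{EqO}(x,y)$, with $x,y$ in object positions;
- rules for values, $q(t,t')\to\mathsf{EqV}(\langle t,i\rangle,\langle t',j\rangle)$, where the tid variables $t,t'$ each occur once in $q$, and $i,j$ are value positions of their atoms;
- denial constraints.

Each rule is hard ($\Rightarrow$) or soft ($\dashrightarrow$).

**Solutions** A *state* $s=\langle E,V\rangle$ of $D$ consists of equivalence relations on its objects and on its cells. We identify $s$ with $E\cup V$, and write $s+\alpha$ for the least state containing $s$ and the pair $\alpha$. The extended database $D_s$ replaces each object by its class, and each cell's value by the set of values found in equivalent cells.

Each answer to a rule body in $D_s$ *produces* the pair $\alpha$ named by the head, and passing to $s+\alpha$ is a *step*. A *candidate* is a state reached by steps from the trivial state. A state is *closed* if it contains all pairs that hard rules produce in it. A *solution* is a closed candidate $s$ with $D_s\models\Delta$. Maximality refers to inclusion.

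## 3 The Rank of a Constraint Set

### 3.1 Chains and Ranks

Merging never adds or removes a fact; it only enlarges sets. We record how constraints can react to such growth.

**Definition 1.** A *chain* is a sequence $I_0,\dots,I_r$ of extended databases that have the same tids, attached to the same relations, and satisfy $I_j[t,i]\subseteq I_{j+1}[t,i]$ for all slots and all $j<r$. It is *global* if all its sets of values are singletons. A constraint set $\Delta$ *(globally) admits* a binary word $w_0\cdots w_r$ if, for some (global) chain, $I_j\models\Delta$ holds exactly when $w_j=1$.

Every nonempty subsequence of an admitted word is admitted.

**Definition 2.** The *rank* of $\Delta$ is

- 4 if $\Delta$ admits 1010;
- 3 if it admits 010 but not 1010;
- 2 if it admits 10 but not 010;
- 1 if it admits 01 but not 10;
- 0 otherwise.

The *global rank* is defined in the same way from global chains.

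**Example 1.** Let Author have an object position aid and a value position name. The FD aid → name has rank 4, as this chain shows.

| | first fact | second fact | third fact | FD holds |
|---|---|---|---|---|
| $I_0$ | $\{a\},\{u\}$ | $\{b\},\{v\}$ | $\{c\},\{w\}$ | yes |
| $I_1$ | $\{a,b\},\{u\}$ | $\{a,b\},\{v\}$ | $\{c\},\{w\}$ | no |
| $I_2$ | $\{a,b\},\{u,v\}$ | $\{a,b\},\{u,v\}$ | $\{c\},\{w\}$ | yes |
| $I_3$ | $\{a,b,c\},\{u,v\}$ | $\{a,b,c\},\{u,v\}$ | $\{a,b,c\},\{w\}$ | no |

Its global rank is 2. Indeed, $I_0,I_1$ is a global chain, and a violation cannot disappear while the names stay fixed.

**Example 2.** Consider the constraints $\mathrm{Same}(x,y)\wedge x\ne y\to\bot$ and $\mathrm{Diff}(x,x)\to\bot$ over object positions. Starting from $\mathrm{Same}(a,b)$ and $\mathrm{Diff}(b,c)$, merging $a$ with $b$ and then with $c$ gives 010. Along any chain, the first constraint stays true once it is true, and the second stays false once it is false. Hence 101 is not admitted, and the rank is 3.

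### 3.2 Functional Dependencies

For FDs, both ranks have an explicit description. Call a set $C$ of positions of $R$ *saturated* if $X\subseteq C$ implies $i\in C$ for every FD $X\to i$ on $R$ in $\Delta$. A *$w$-sequence* is a sequence $C_0\subseteq\dots\subseteq C_r$ of sets of positions of one relation such that $C_j$ is saturated exactly when $w_j=1$, and $C_r\setminus C_0$ contains only object positions.

**Proposition 1.** *Every nonempty set of FDs has rank 4. Its global rank is 4 if it has a 101-sequence. Otherwise, its global rank is 3 if it has both a 10-sequence and a 01-sequence, 2 if it has only the former, 1 if it has only the latter, and 0 if it has neither.*

For instance, adding name → aid to Example 1 raises the global rank to 3.

## 4 Computational Aspects

We study the seven tasks of Bienvenu et al. (2023):

- **Rec** and **MaxRec**: is a given state a solution, respectively a maximal solution?
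- **Existence**: is there a solution?
- **PossMerge** and **CertMerge**: is a given pair in some, respectively every, maximal solution?
- **PossAns** and **CertAns**: is a given tuple an answer to a CQ in $D_s$ for some, respectively every, maximal solution $s$?

As in the algorithms of that paper, CertMerge and CertAns also require that a solution exists.

Let $\Delta$ be over $\mathcal S$. A *$\Delta$-specification* is a specification with constraint set $\Delta$ over any schema containing $\mathcal S$. A task is *$\mathcal C$-complete for $\Delta$* if its data complexity is in $\mathcal C$ for every fixed $\Delta$-specification and query, and is $\mathcal C$-hard for at least one. Recall that DP consists of the intersections of an NP language with a coNP language.

**Theorem 1.** *For every finite set $\Delta$ of denial constraints over $\mathcal S$, the tasks are complete for $\Delta$ for the following classes, under logspace reductions. The entry AC⁰ is an upper bound.*

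| rank | Rec | Existence | MaxRec | PossMerge, PossAns | CertMerge, CertAns |
|---|---|---|---|---|---|
| 0 | P | in AC⁰ | P | P | P |
| 1 | P | P | P | P | P |
| 2 | P | P | P | NP | coNP |
| 3 | P | NP | P | NP | DP |
| 4 | P | NP | coNP | NP | $\Pi_2^p$ |

*All lower bounds hold for one rule set that depends only on $\mathcal S$, uses no similarity atoms, and has at most two atoms per body. For specifications without rules for values, the same statements hold with the global rank in place of the rank.*

If certainty is instead taken to hold vacuously when there is no solution, the entry DP becomes coNP and nothing else changes.

Theorem 1 contains Theorem 2 of Bienvenu et al. (2023). The general bounds are those of rank 4. Constraints without inequalities cannot admit 01, so their rank is 0 or 2, and $\mathrm{Diff}(x,x)\to\bot$ has rank 2.

It also shows that local merges can raise the data complexity of a fixed constraint set. For the FD of Example 1, they move Existence from P to NP-complete, and CertMerge from coNP-complete to $\Pi_2^p$-complete. A larger gap is possible, even when global merges may act on every position.

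**Example 3.** Consider $A(t_1,z)\wedge A(t_2,z)\wedge B(t_3,z')\wedge z\ne z'\to\bot$. Over object positions, it says that every $A$-set meets every $B$-set. Its rank is then 1, and all seven tasks are in P.

Over value positions, start with the $A$-sets $\{1\},\{2\},\{3\}$ and the $B$-set $\{1,2,3\}$. Add 4 to the first two $A$-sets, then add 4 to the $B$-set, and finally add 5 to the first and third $A$-sets. This gives 1010, so the rank is 4.

Although Definition 2 quantifies over infinitely many chains, the classification is effective.

**Theorem 2.** *The rank and the global rank are computable from $\mathcal S$ and $\Delta$. For each $k\in\{2,3,4\}$, deciding whether the rank is at least $k$ is NEXPTIME-complete, and deciding whether the global rank is at least $k$ is $\Sigma_2^p$-complete.*

Taking the worst case over rules is essential to Theorem 1.

**Theorem 3.** *Every nontrivial problem in NP is polynomial-time equivalent to Existence for some fixed specification whose rules are all soft rules for values. In particular, if P ≠ NP, then for some specification Existence is neither in P nor NP-complete.*

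Finally, we let the schema, the specification and the query be part of the input. Here $\Theta_2^p$ is polynomial time with nonadaptive queries to NP.

**Theorem 4.** *In combined complexity, the tasks are complete for the following classes.*

| constraints | Rec | Existence | MaxRec | PossMerge, PossAns | CertMerge, CertAns |
|---|---|---|---|---|---|
| arbitrary | DP | $\Sigma_2^p$ | $\Pi_2^p$ | $\Sigma_2^p$ | $\Pi_3^p$ |
| no inequalities | DP | coNP | $\Theta_2^p$ | $\Sigma_2^p$ | $\Pi_2^p$ |

*The lower bounds of the first row hold for every fixed $\Delta$ of rank 4, and those of the second row for every fixed $\Delta$ of rank 2.*

## References

Babai, L.; Fortnow, L.; and Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1:3–40.

Barsukov, A., and Madelaine, F. R. 2023. On guarded extensions of MMSNP. arXiv:2305.04234.

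Bienvenu, M.; Cima, G.; and Gutiérrez-Basulto, V. 2022. LACE: A logical approach to collective entity resolution. In *Proceedings of PODS 2022*, 379–391.

Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; and Ibáñez-García, Y. 2023. Combining global and local merges in logic-based entity resolution. In *Proceedings of KR 2023*. arXiv:2305.16926.

Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; Ibáñez-García, Y.; and Xiang, Z. 2025. Recent advances in logic-based entity resolution. *SIGMOD Record* 54(3):7–21.

Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing* 28(1):57–104.

Jones, N. D., and Laaser, W. T. 1976. Complete problems for deterministic polynomial time. *Theoretical Computer Science* 3(1):105–117.

Ladner, R. E. 1975. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1):155–171.

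Lutz, C., and Wolter, F. 2017. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13(4).

Markov, A. A. 1958. On the inversion complexity of a system of functions. *Journal of the ACM* 5(4):331–334.

Wagner, K. W. 1987. More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science* 51:53–80.

Xiang, Z.; Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; and Ibáñez-García, Y. 2024. ASPEN: ASP-based system for collective entity resolution. In *Proceedings of KR 2024*.

Xiang, Z.; Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; and Ibáñez-García, Y. 2025. Advances in logic-based entity resolution: Enhancing ASPEN with local merges and optimality criteria. In *Proceedings of KR 2025*, 659–669.

## Appendix

### Proof of Proposition 1

The *agreement set* of two $R$-facts consists of the positions $i\ge1$ at which their sets intersect. An extended database satisfies $\Delta$ iff all its agreement sets are saturated.

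Any sequence $C_0\subseteq\dots\subseteq C_r$ is the sequence of agreement sets of a chain with two facts. At a position in $C_0$, give both facts the same singleton. At any other position $i$, give them different singletons, and replace both by their union once $i\in C_j$. This chain is global if $C_r\setminus C_0$ contains only object positions.

Conversely, let $w\in\{01,10,101\}$ and take a global chain for $w$. Two facts that violate an FD at the unique 0 have agreement sets forming a $w$-sequence. So each of these three words is globally admitted iff it has a $w$-sequence.

Since $\emptyset$ is saturated, the union of two extended databases with disjoint constants satisfies $\Delta$ iff both do. We can therefore place two chains side by side, run through the first, and then run through the second. Chains for 01 and 10 give 010, and chains for 101 and 10 give 1010. Thus 010 is admitted iff both 01 and 10 are, and 1010 is admitted iff 101 is. The same holds globally, which proves the claim about the global rank.

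For the rank, take an FD $X\to i$ on $R/k$. The agreement sets $\emptyset\subseteq X\subseteq\{1,\dots,k\}$ give 101, and hence 1010. ∎

### Lemmas for Theorem 1

**Lemma 1.** *Deleting facts from an extended database preserves satisfaction of $\Delta$. Moreover, let $I$ and $J$ have the same tids, attached to the same relations, and suppose that*

1. *every constant of $\Delta$ lies in the same slots in $I$ as in $J$;*
2. *every nonempty family of slots has a common element in $I$ iff it has one in $J$.*

*Then $I\models\Delta$ iff $J\models\Delta$.*

*Proof.* Whether a map is a match depends only on the facts in its image, which gives the first claim. For a constraint body, each condition on a match says that a constant of $\Delta$ lies in a slot, or that a family of slots does or does not have a common element. For $z\ne z'$, the family consists of the slots of all occurrences of $z$ and $z'$. So $I$ and $J$ have the same matches. ∎

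Let $\mathrm{cl}(s)$ result from $s$ by applying hard rules until nothing changes. Let $s_{\min}$ be the closure of the trivial state, and let $s_{\max}$ result from the trivial state by applying all rules until nothing changes. A *successor* of a closed candidate $s$ is a state $\mathrm{cl}(s+\alpha)$, where $\alpha\notin s$ is produced in $s$. Successors, $s_{\min}$ and $s_{\max}$ are closed candidates.

Every step that changes the state lowers the number of classes. Matches of a fixed query can be enumerated in polynomial time. So for fixed $\Sigma$, all these states are computable in polynomial time.

**Lemma 2.**

1. *$\mathrm{cl}(s)$ is the least closed state containing $s$.*
2. *Every closed candidate lies between $s_{\min}$ and $s_{\max}$.*
3. *If $s\subsetneq s'$ are closed candidates, then some successor of $s$ is contained in $s'$.*

*Proof.* A match of a query without inequalities remains a match when sets grow. Hence a pair produced in a state is produced in every larger state. By induction on steps, hard steps from $s$ never leave a closed state containing $s$, and steps from the trivial state never leave $s_{\max}$. This proves (1) and (2).

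For (3), take a derivation of $s'$ and its first step that adds a pair $\alpha\notin s$. The preceding state is contained in $s$, so $\alpha$ is produced in $s$. By (1), $\mathrm{cl}(s+\alpha)\subseteq s'$. ∎

For the lower bounds, we place a single copy of a chain in the database and let a propositional program decide how far along the chain it moves.

A *program* has a finite set of *letters*, together with hard clauses $a\wedge b\Rightarrow c$ and soft clauses $a\wedge b\dashrightarrow c$. It has designated letters $\top=p_0,p_1,\dots,p_r$ and $g$, not necessarily distinct. We assume that it contains $a\wedge a\Rightarrow a$ for every letter $a$, so that every letter occurs in a clause.

A set of letters is *reachable* if it arises from $\{\top\}$ by repeatedly adding the head of a clause whose body holds. A *configuration* is a reachable set closed under the hard clauses. The *level* of a configuration $M$ is $\max\{j:p_j\in M\}$.

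Extend $\mathcal S$ by fresh relations Hard/4, Soft/4, Link/4, Put/4 and Goal/2. The last two positions of Put are value positions, and all other new positions are object positions. We use the following rules, with one copy of (R4) for each value position $i$ of each $R/k\in\mathcal S$:

$$
\begin{aligned}
&\text{(R1)}&&\mathrm{Hard}(y,y,y,x)\Rightarrow\mathsf{EqO}(x,y)\\
&\text{(R2)}&&\mathrm{Soft}(y,y,y,x)\dashrightarrow\mathsf{EqO}(x,y)\\
&\text{(R3)}&&\mathrm{Link}(z,z,x,y)\Rightarrow\mathsf{EqO}(x,y)\\
&\text{(R4)}&&R(t,u_1,\dots,u_k)\wedge\mathrm{Put}(t',z,z,u_i,v)\Rightarrow\mathsf{EqV}(\langle t,i\rangle,\langle t',4\rangle).
\end{aligned}
$$

Fix a chain $I_0,\dots,I_r$ witnessing that $\Delta$ admits $w$. Given a program, treat its letters as fresh objects, and build a database $D$ with the following facts.

- $\mathrm{Goal}(\top,g)$, and $\mathrm{Hard}(\top,a,b,c)$ or $\mathrm{Soft}(\top,a,b,c)$ for each hard or soft clause with body $a\wedge b$ and head $c$.
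- One fact for each fact of $I_0$, with the same relation and tid $t$. An object position $i$ holds some element of $I_0[t,i]$. A value position $i$ holds its own fresh value $n_{t,i}$.
- $\mathrm{Link}(\top,p_j,o,o')$ whenever the objects $o,o'$ lie in a common set of $I_j$.
- $\mathrm{Put}(\top,p_j,n_{t,i},d)$ whenever $i$ is a value position and $d\in I_j[t,i]$.

In the global case, omit Put and (R4), and write the unique element of $I_0[t,i]$ in place of $n_{t,i}$.

For a set $M\ni\top$ of letters, let $s_M$ be the least state containing these *generators*:

- (i) $(a,\top)$ for $a\in M$;
- (ii) $(o,o')$ for each fact $\mathrm{Link}(\top,p_j,o,o')$ with $p_j\in M$;
- (iii) $(\langle t,i\rangle,\langle t',4\rangle)$ for each fact $\mathrm{Put}(t',\top,p_j,n_{t,i},d)$ with $p_j\in M$.

Since the chain is fixed, $D$ and $s_M$ are computable in logarithmic space from the program and $M$.

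**Lemma 3.** *The map $M\mapsto s_M$ is an order isomorphism from the configurations onto the closed candidates. If $M$ has level $\ell$, then $s_M$ is a solution iff $w_\ell=1$. Furthermore, $g\in M$ iff $(g,\top)\in s_M$ iff $\exists z.\mathrm{Goal}(z,z)$ holds in $D_{s_M}$.*

*Proof.* The class of $\top$ in $s_M$ is $M$. This gives the last claim, and shows that $s_M\subseteq s_{M'}$ iff $M\subseteq M'$.

Say that $s$ *tracks* $M$ if $s\subseteq s_M$ and the class of $\top$ in $s$ is $M$. In such a state, letters outside $M$ and third cells of Put-facts form singleton classes. Also, $n_{t,i}$ lies in no cell of an $\mathcal S$-fact other than $\langle t,i\rangle$. The available steps therefore have exactly the following effects.

- (R1) and (R2) merge $\top$ with the head $c$ of a hard, respectively soft, clause whose body holds in $M$. The result tracks $M\cup\{c\}$.
- (R3) and (R4) add a generator of $s_M$ of kind (ii) or (iii). The result tracks $M$.

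The trivial state tracks $\{\top\}$. By induction, every candidate tracks a reachable set, and every reachable $M$ is tracked by a candidate. From that candidate, (R3) and (R4) lead to $s_M$. Finally, a state tracking $M$ is closed iff it equals $s_M$ and $M$ is closed under the hard clauses. This proves the first claim.

Now let $M$ have level $\ell$. The generators of kinds (ii) and (iii) come from indices $j\le\ell$, and include all those for $j=\ell$. The sets of the chain grow, and the object sets of $I_\ell$ are equal or disjoint. Hence in $D_{s_M}$, an object slot $\langle t,i\rangle$ of an $\mathcal S$-fact holds $I_\ell[t,i]$. A value slot holds $I_\ell[t,i]\cup\{n_{t,i}\}$, or just $I_\ell[t,i]$ in the global case.

Each $n_{t,i}$ is absent from $\Delta$ and lies in only one slot of an $\mathcal S$-fact, which is nonempty without it. So Lemma 1 applies to $I_\ell$ and the $\mathcal S$-part of $D_{s_M}$. It gives $D_{s_M}\models\Delta$ iff $w_\ell=1$. ∎

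### Proof of Theorem 1

**Lower bounds.** By Lemma 3, it suffices to construct programs. We identify solutions with the configurations whose level $\ell$ has $w_\ell=1$. Hardness of deciding whether $g$ is possible or certain gives hardness for both merges and answers. The arguments are the same in the global case.

*P-hardness.* Deciding whether $g$ follows from $\top$ by hard clauses is P-complete (Jones and Laaser 1976). A program with only hard clauses has exactly one configuration. Add $g\wedge g\Rightarrow a$ for every letter $a$. The configuration is then the set $L$ of all letters iff $g$ follows.

The empty database shows that every $\Delta$ globally admits $w=1$. With this word, each of the following holds iff $g$ follows: $s_L$ is a solution; $s_L$ is a maximal solution; $g$ is possible; $g$ is certain.

For Existence at positive rank, put $p_1=g$. With $w=01$, a solution exists iff $g$ follows. With $w=10$, one exists iff $g$ does not follow.

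*Common part of the remaining reductions.* Let $\varphi$ be a propositional formula over a nonempty set $Y$ of variables. For $y\in Y$, introduce letters $y,\bar y$ and soft clauses $\top\wedge\top\dashrightarrow y$ and $\top\wedge\top\dashrightarrow\bar y$. All further clauses are hard and have other heads. So the configurations correspond, preserving inclusion in both directions, to the sets $U$ of literals. Call $U$ *consistent* if it has no complementary pair, and an *assignment* if it has exactly one literal for each variable.

A new letter $c$ can represent $a\wedge b$ by the clause $a\wedge b\Rightarrow c$. It can represent $a\vee b$ by the clauses $a\wedge a\Rightarrow c$ and $b\wedge b\Rightarrow c$. In this way we introduce letters

$$\mathit{tot}=\bigwedge_{y\in Y}(y\vee\bar y),\qquad \mathit{bad}=\bigvee_{y\in Y}(y\wedge\bar y),\qquad e=\mathit{tot}\wedge\varphi^-,$$

where $\varphi^-$ is $\neg\varphi$ in negation normal form. We use only the following property of $e$:

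(∗) If $U$ is consistent, its configuration contains $e$ iff $U$ is an assignment falsifying $\varphi$.

*(a) The word 10, possibility.* Put $p_1=\mathit{bad}\vee e$ and $g=\mathit{tot}$. The solutions containing $g$ are the models of $\varphi$. Every solution extends to a maximal one, so $g$ is possible iff $\varphi$ is satisfiable. This gives NP-hardness.

*(b) The word 10, certainty.* Put $p_1=\mathit{bad}$ and $g=e$. The maximal solutions are the assignments. So $g$ is certain iff $\varphi$ is unsatisfiable, which gives coNP-hardness.

*(c) The word 010.* Put $p_1=\mathit{tot}$ and $p_2=\mathit{bad}\vee e$. The solutions are the configurations of level 1, that is, the models of $\varphi$. Hence Existence is NP-hard.

These solutions are pairwise incomparable, so all are maximal. Let $Y$ also contain the variables of a formula $\varphi'$ that shares none with $\varphi$, and let $g$ be the letter satisfying (∗) for $\varphi'$. Then $g$ is certain iff $\varphi$ is satisfiable and $\varphi'$ is not. This gives DP-hardness.

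*(d) The word 1010.* Partition $Y$ into $Y_1$ and $Y_2\ne\emptyset$, and put

$$g=p_1=\bigvee_{y\in Y_2}(y\vee\bar y),\qquad p_2=\mathit{tot},\qquad p_3=\mathit{bad}\vee e.$$

The solutions of level 0 are the consistent sets of $Y_1$-literals, and those of level 2 are the models of $\varphi$. The maximal solutions without $g$ are thus the assignments to $Y_1$ that extend to no model. So $g$ is certain iff $\forall Y_1\exists Y_2\,\varphi$ holds, which gives $\Pi_2^p$-hardness.

When $Y_1=\emptyset$, the solution $s_{\{\top\}}$ is maximal iff $\varphi$ is unsatisfiable. Hence MaxRec is coNP-hard.

**Upper bounds.** Fix a $\Delta$-specification. Increasing candidates induce a chain once the facts outside $\mathcal S$ are discarded. This chain is global if there are no rules for values, so the arguments below cover both versions of the theorem.

*Every rank.* To decide Rec for $s$, start from the trivial state and exhaustively perform steps that add pairs of $s$. Produced pairs persist in larger states, so this reaches $s$ iff $s$ is a candidate. Then check the hard rules and $\Delta$. All of this takes polynomial time.

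Guessing a solution puts Existence in NP. The same holds for the possibility tasks, because merges and answers persist in larger solutions. Guessing a larger solution puts MaxRec in coNP.

A certainty task is the conjunction of Existence with the statement

(†) every state that is a maximal solution has the given merge or answer.

Since MaxRec is in coNP, both (†) and the conjunction are in $\Pi_2^p$.

*Rank at most 3: MaxRec is in P.* We claim that a solution $s$ is not maximal iff some successor of $s$ is a solution, or $s_{\max}$ is a solution different from $s$. Either condition gives a larger solution.

Conversely, let $s'\supsetneq s$ be a solution. Lemma 2 gives a successor $s''$ with
$$s\subsetneq s''\subseteq s'\subseteq s_{\max}.$$
If both $s''$ and $s_{\max}$ violated $\Delta$, these four states would witness 1010. This proves the claim, and its conditions can be tested in polynomial time. It follows that (†) is in coNP, so the certainty tasks are in DP.

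*Rank at most 2: Existence is in P.* If $s$ is a solution but neither $s_{\min}$ nor $s_{\max}$ is, then $s_{\min}\subseteq s\subseteq s_{\max}$ witnesses 010. So it suffices to test these two states. The certainty tasks are consequently in coNP.

*Rank at most 1: all tasks are in P.* The word 10 is not admitted. So if any solution exists, $s_{\max}$ is a solution, and it is the only maximal one.

*Rank 0: Existence is in AC⁰.* Every candidate agrees with the trivial state on whether $\Delta$ holds. So a solution exists iff $D\models\Delta$, which is a fixed first-order condition.

Under vacuous certainty, the certainty tasks are just (†). Reduction (b) then gives the matching lower bound at rank 3. The other reductions for certainty, apart from (c), always have a solution and are unaffected. ∎

### Proof of Theorem 2

For $k=2,3,4$, having rank at least $k$ means admitting 10, 010, 1010, respectively.

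**Upper bounds.** We show that admitting any fixed word $w$ is in NEXPTIME, and globally admitting it is in $\Sigma_2^p$. This also makes both ranks computable.

Take a chain for $w$. For each $j$ with $w_j=0$, choose one match that violates a constraint in $I_j$. Delete, throughout the chain, every fact whose tid is used by none of these matches. By Lemma 1, the chain still witnesses $w$. It now has $N\le|w|\cdot\|\Delta\|$ slots, where $\|\Delta\|$ is the length of $\Delta$.

The *profile* of a constant $c$ is the set of triples $(j,t,i)$ with $c\in I_j[t,i]$. Keep the constants of $\Delta$ and one constant of each profile, and delete all others from all sets. The result is a chain, and it witnesses $w$ by Lemma 1. It has at most $2^{|w|N}+\|\Delta\|$ constants. We can guess it and test all maps from constraint atoms to facts in exponential time.

For a global chain, keep instead the constants of $\Delta$ and one element of each slot of $I_0$. All sets remain nonempty. Within each $I_j$, any two sets are equal or disjoint, so Lemma 1 applies again. The resulting chain has polynomial size, and can be guessed and checked with an NP oracle.

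**Lower bounds.** A *frame* is a constant-free constraint body in which each variable has exactly one occurrence in the relational atoms. A match of a frame requires only that certain pairs of slots be disjoint. So a frame that holds at some point of a chain holds at all earlier points.

Given a frame $F$ and constraints $\Delta'$, call $(F,\Delta')$ *satisfiable* if some extended database satisfies both. Let $\delta$ be the FD $\{1\}\to2$ on a fresh relation with two object positions. By Proposition 1, it globally admits 1010. Form $\Delta$ by adding a variable-disjoint copy of $F$ to each body in $\Delta'\cup\{\delta\}$. Then

$$I\models\Delta\quad\text{iff}\quad I\not\models F\ \text{ or }\ I\models\Delta'\cup\{\delta\}.$$

If $(F,\Delta')$ is satisfiable, keep a model unchanged next to a chain for $\delta$ on fresh constants. This shows that $\Delta$ has rank 4. Otherwise, $\Delta$ is equivalent to $\neg F$, and does not admit 10. It therefore suffices to prove that satisfiability is NEXPTIME-hard, and that it is $\Sigma_2^p$-hard without value positions, where every chain is global.

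*Boolean evaluation.* We use the standard evaluation of circuits by CQs. Let $\mathbb B$ consist of $\mathrm{Bit}(0,1)$ and the four facts $\mathrm{Nand}(a,b,\neg(a\wedge b))$, over object positions. Write a formula $\psi$ as a NAND circuit whose output is that of a gate.

Let $\mathrm{Sat}_\psi$ consist of $\mathrm{Bit}(b_0,b_1)$ and one atom $\mathrm{Nand}(u,u',u'')$ for each gate with input wires $u,u'$ and output wire $u''$. The circuit's inputs are named by the variables of $\psi$, its constants by $b_0,b_1$, and its output by $b_1$. Over $\mathbb B$, an assignment extends to a match of $\mathrm{Sat}_\psi$ iff it satisfies $\psi$.

Our frames contain $\mathrm{Bit}(b_0,b_1)\wedge b_0\ne b_1$. To *request* a fact, we add to the frame an atom of its relation with fresh variables. For each variable $x$ whose position is to hold the bit $\beta$, we also add $x\ne b_{1-\beta}$. We request the four Nand-facts of $\mathbb B$. For each object position of each relation $R$ in the frame, $\Delta'$ contains

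$$\mathrm{Bit}(b_0,b_1)\wedge R(\dots,x,\dots)\wedge x\ne b_0\wedge x\ne b_1\to\bot.\tag{C1}$$

In a model of $(F,\Delta')$, we may delete all facts outside one match of $F$. One Bit-fact remains, and it has two disjoint sets, which we call 0 and 1. By (C1), every object set meets one of them, and therefore equals it. The inequalities of $F$ then force the requested bits. So we may assume that a model consists of $\mathbb B$ and one fact for each further request.

*Without value positions.* Given $\exists x_1\dots x_n\forall\vec z\,\psi$, request one fact in each of the unary object relations $X_1,\dots,X_n$, without prescribing its bit. Add the constraint
$$X_1(x_1)\wedge\dots\wedge X_n(x_n)\wedge\mathrm{Sat}_{\neg\psi}\to\bot.$$
The models described above are exactly the choices of bits $\vec x$ for which no $\vec z$ falsifies $\psi$. This proves $\Sigma_2^p$-hardness.

*With value positions.* We use the following NEXPTIME-complete problem, oracle 3-satisfiability (Babai, Fortnow, and Lund 1991). The input is a Boolean formula $\psi(\vec z,\vec x^1,\vec x^2,\vec x^3,\tau_1,\tau_2,\tau_3)$, where each $\vec x^j$ has length $n$. The question is whether some $f:\{0,1\}^n\to\{0,1\}$ makes
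$$\psi(\vec z,\vec x^1,\vec x^2,\vec x^3,f(\vec x^1),f(\vec x^2),f(\vec x^3))$$
true for all $\vec z,\vec x^1,\vec x^2,\vec x^3$.

Take relations $B_1,\dots,B_n$, each with an object position and a value position, and a relation Acc with one value position. Request $B_i(0,\cdot)$ and $B_i(1,\cdot)$ for every $i$, and request $\mathrm{Acc}(\cdot)$. For $1\le m<n$, add

$$\bigwedge_{i\le m}B_i(x_i,v)\wedge B_{m+1}(x_{m+1},v')\wedge v\ne v'\to\bot.\tag{C2}$$

Define the following conjunctions, with fresh $v,v'$ at each use:

$$Q_1(\vec x)=\bigwedge_{i\le n}B_i(x_i,v)\wedge\mathrm{Acc}(v),\qquad Q_0(\vec x)=\bigwedge_{i\le n}B_i(x_i,v)\wedge\mathrm{Acc}(v')\wedge v\ne v'.$$

For each $\tau\in\{0,1\}^3$, add

$$Q_{\tau_1}(\vec x^1)\wedge Q_{\tau_2}(\vec x^2)\wedge Q_{\tau_3}(\vec x^3)\wedge\mathrm{Sat}_{\neg\psi(\vec z,\vec x^1,\vec x^2,\vec x^3,\tau)}\to\bot.\tag{C3}$$

The construction has polynomial size. Write $K_{i,\beta}$ for the value set of $B_i(\beta,\cdot)$, and $K$ for that of $\mathrm{Acc}(\cdot)$.

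Suppose that $f$ is as required. Put $K_{i,\beta}=\{\vec a\in\{0,1\}^n:a_i=\beta\}$ and $K=f^{-1}(1)\cup\{*\}$, where $*$ is a fresh value. Then $F$, (C1) and (C2) hold. Since $\bigcap_iK_{i,a_i}=\{\vec a\}$, the query $Q_\beta(\vec a)$ has a match iff $f(\vec a)=\beta$. So (C3) holds too.

Conversely, take a model. By (C2) and induction on $m$, every set $\bigcap_{i\le m}K_{i,a_i}$ is nonempty. Define $f(\vec a)=1$ iff $\bigcap_{i\le n}K_{i,a_i}$ meets $K$. Then $Q_{f(\vec a)}(\vec a)$ has a match for every $\vec a$. Any tuple on which $f$ failed would thus violate (C3), with $\tau_j=f(\vec x^j)$. ∎

### Proof of Theorem 3

Feder and Vardi (1998) proved that every nontrivial NP problem is polynomial-time equivalent to deciding whether a finite structure satisfies a fixed sentence
$$\Phi=\exists M_1\dots M_k\bigwedge_j\neg\exists\vec x_j\,\gamma_j.$$
Here the $M_m$ are unary, and each $\gamma_j$ is a conjunction of unnegated input atoms, inequalities, and possibly negated atoms $M_m(x)$. See also Barsukov and Madelaine (2023). We may assume $k\ge1$.

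Our schema has the input relations and ternary relations $W_1,\dots,W_k$, all with value positions only. For each $m$, take the soft rule
$$W_m(t,x,0,1)\wedge W_m(t',x,0,1)\dashrightarrow\mathsf{EqV}(\langle t,2\rangle,\langle t',3\rangle).$$
Turn each $\gamma_j$ into a constraint body as follows, using fresh $v,v'$ for each replacement:

- keep its input atoms and inequalities;
- add $W_m(t_{x,m},x,0,1)$ for each of its variables $x$ and each $m$;
- replace $M_m(x)$ by $W_m(t_{x,m},x,v,v)$;
- replace $\neg M_m(x)$ by $W_m(t_{x,m},x,v,v')\wedge v\ne v'$.

In an arbitrary database $D$, call a fact $W_m(t,a,0,1)$ an *$m$-switch for $a$*. By induction on steps, only cells 2 and 3 of switches are ever merged. So in every candidate, the atom $W_m(t,x,0,1)$ matches exactly the $m$-switches. A switch is *on* if the sets in its cells 2 and 3 intersect.

Let $\mathfrak A_D$ be the structure whose domain consists of the values that have an $m$-switch for every $m$, with the input facts of $D$ over this domain. We claim that $D$ has a solution iff $\mathfrak A_D\models\Phi$.

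Given a solution, choose one $m$-switch for each element $a$ and each $m$. Put $a$ in $M_m$ iff this switch is on. A valuation satisfying some $\gamma_j$ would give, through the chosen switches, a match of the corresponding constraint. So the sets $M_m$ witness $\Phi$.

Conversely, suppose that sets $M_m$ witness $\Phi$. Apply the rule, with $t=t'$, to every $m$-switch for an element of $M_m$. Exactly these switches are then on. A match of a constraint would send each variable of $\gamma_j$ to a single element of $\mathfrak A_D$, and this valuation would satisfy $\gamma_j$. So the state is a solution.

The structure $\mathfrak A_D$ is computable from $D$ in polynomial time. Every finite structure equals $\mathfrak A_D$ for the database that lists its tuples and one $m$-switch for each element and each $m$. This gives reductions in both directions. The last claim follows because, if P ≠ NP, some problem in NP is neither in P nor NP-complete (Ladner 1975). ∎

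### Proof of Theorem 4

**Lower bounds.** We extend programs by hard and soft *test clauses*, with a body $a\wedge\langle\psi\rangle_Y$ and a head $c$. Here $\psi$ is a formula over $Y\cup Z$, and the literals over $Y$ are letters. The body holds in $M$ if $a\in M$ and some assignment to $Y\cup Z$ satisfying $\psi$ has all its $Y$-literals in $M$. We omit $Y$ when it is empty.

To implement test clauses, add to $D$ the table $\mathbb B$, over fresh relations and two fresh objects. Add the facts $\mathrm{Lit}_y(\top,\bar y,0)$ and $\mathrm{Lit}_y(\top,y,1)$ for $y\in Y$. For each test clause, take a fresh relation $H$ with the single fact $H(\top,a,c)$, and add the hard or soft rule

$$H(x',x',x)\wedge\bigwedge_{y\in Y}\mathrm{Lit}_y(z_y,z_y,y)\wedge\mathrm{Sat}_\psi\to\mathsf{EqO}(x,x').$$

In a state tracking $M$, the objects 0 and 1 are unmerged. So this rule merges $c$ with $\top$ exactly when the clause's body holds in $M$, and has no other effect. The proof of Lemma 3 therefore applies unchanged.

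Now let $\varphi(Y)=\forall Z\,\psi(Y,Z)$. The clause $\top\wedge\langle\neg\psi\rangle_Y\Rightarrow e$ gives property (∗) for $\varphi$. Reductions (a)–(d) then yield:

- from 10, $\Sigma_2^p$-hardness of possibility and $\Pi_2^p$-hardness of certainty;
- from 010, $\Sigma_2^p$-hardness of Existence;
- from 1010, $\Pi_2^p$-hardness of MaxRec and $\Pi_3^p$-hardness of certainty.

Three entries remain.

*Rec is DP-hard.* Use $w=1$ and the clauses $\top\wedge\langle\psi\rangle\Rightarrow a$ and $\top\wedge\langle\psi'\rangle\Rightarrow b$. Then $s_{\{\top,a\}}$ is a solution iff $\psi$ is satisfiable and $\psi'$ is not.

*Existence is coNP-hard at rank 2.* Use $w=10$ and the clause $\top\wedge\langle\psi\rangle\Rightarrow p_1$. A solution exists iff $\psi$ is unsatisfiable.

*MaxRec is $\Theta_2^p$-hard at rank 2.* Suppose we are given formulas $\psi_1,\dots,\psi_{2m}$ of which the satisfiable ones form an initial segment. Deciding whether their number is even is $\Theta_2^p$-hard (Wagner 1987). Use $w=10$ and, for each $i\le m$, the clauses
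$$\top\wedge\langle\psi_{2i-1}\rangle\dashrightarrow a_i,\qquad a_i\wedge\langle\psi_{2i}\rangle\Rightarrow p_1.$$
The state $s_{\{\top\}}$ is a solution. A larger one exists iff, for some $i$, $\psi_{2i-1}$ is satisfiable and $\psi_{2i}$ is not. This happens iff the number of satisfiable formulas is odd.

**Upper bounds.** Matches can be guessed and verified in polynomial time, and derivations need only polynomially many steps. So being a candidate is in NP. Being closed and satisfying $\Delta$ is in coNP. Thus Rec is in DP.

Guessing a solution puts Existence and the possibility tasks in $\Sigma_2^p$. Guessing a larger solution puts MaxRec in $\Pi_2^p$. Hence (†) and the certainty tasks are in $\Pi_3^p$.

Without inequalities, violations persist in larger states. So $\mathrm{cl}(s)$ violates $\Delta$ iff some sequence of hard steps from $s$ reaches a violation, which is an NP condition. By Lemma 2, a solution exists iff $s_{\min}$ satisfies $\Delta$. Hence Existence is in coNP.

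Likewise, a solution $s$ is maximal iff, for every pair $\alpha\notin s$, either no rule produces $\alpha$ in $s$ or $\mathrm{cl}(s+\alpha)$ violates $\Delta$. Together with Rec, this takes polynomially many nonadaptive NP queries. So MaxRec is in $\Theta_2^p$, and (†) and the certainty tasks are in $\Pi_2^p$. ∎
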